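# Recovering a large quantum system when most carriers are erased

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-dimensional quantum system is stored in $n$ carriers of dimension $d$, and each carrier is lost independently with a fixed probability $t\in(1/2,1)$. The probability of perfect recovery is known to be at most $1-t$. How fast must it fall as $K$ grows? Let $n\to\infty$ with $(nd)^{s-1}\ll K\ll(nd)^s$ for a fixed positive integer $s$. We show that the optimum is then, up to an absolute constant factor, the Ahlswede–Khachatrian measure of the largest $s$-intersecting family. For fixed $d$, and $K$ superpolynomial but subexponential in $n$, we find its exact exponential order. The upper bounds extend to approximate recovery. They follow from a no-cloning inequality for photon loss that needs no energy constraint.

&nbsp;

*Introduction.* An erasure channel that loses its input with probability $t>1/2$ has no quantum capacity [1], but a decoder can still succeed some of the time and know when it has. Alhejji, Lordi, Baraskar, Shlosberg and Knill [2] describe a code on $n$ carriers by a tuple $(q_S)_{S\subseteq[n]}$, where $q_S$ is the probability of perfect recovery from the carriers in $S$. They bound such tuples by Lovász numbers and deduce that, under independent erasures, recovery succeeds with probability at most $1-t$. A robust form of this bound settles a conjecture of Hastings [3], proved independently by Ahmed and Smith [4].

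The bound is attained by putting the whole system into one carrier. That is possible because Ref. [2] leaves the carrier dimension free, and its results accordingly do not depend on the encoded dimension $K$. Here we ask what happens when the system is too large for one carrier.

Throughout, $t\in(1/2,1)$ and
$$p:=1-t,\qquad x:=p/t,\qquad \kappa:=x(1-x^2).$$
Let $q(n,d,K)$ be the supremum of $\sum_S p^{|S|}t^{n-|S|}q_S$ over the tuples realized by codes of dimension $K$ on $n$ carriers of dimension $d$.

Codes with every $q_S\in\{0,1\}$ suggest a first guess. If $S$ and $T$ both recover, then $S^c$ and $S\setminus T$ are disjoint correctable sets, which forces $K\le d^{|S\cap T|}$ [5]. The recovering sets are therefore $s$-intersecting for $s=\lceil\log_dK\rceil$, meaning that any two share at least $s$ carriers. By the weighted complete intersection theorem of Ahlswede and Khachatrian [6, 7], the largest probability of such a family, over all $n$, is
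$$\alpha_s:=\sup_{r\ge0}a_{s,r}(p),\qquad a_{s,r}(p):=\sum_{i=0}^r\binom{s+2r}{i}(1-p)^i\,p^{\,s+2r-i}.\tag{1}$$
At a fixed success probability, such codes hold a bounded number of qudits however long they are.

We show that general codes obey nearly the same law, with $d$ replaced by $nd$.

**Theorem 1.** *Fix $t\in(1/2,1)$ and an integer $s\ge1$. Let $n\to\infty$, with $d\ge2$ and $K$ depending on $n$ so that $K/(nd)^{s-1}\to\infty$ and $K/(nd)^s\to0$. Then*
$$\alpha_s\le\liminf q(n,d,K)\le\limsup q(n,d,K)\le\vartheta_s.\tag{2}$$
*The number $\vartheta_s$ is defined in Eq. (13) and has the following properties.*

*(i) There are absolute constants $c,C>0$ such that, for all $s$ and $t$,*
$$\frac{c\,x^s}{\sqrt{1+s\kappa}}\le\alpha_s\le\vartheta_s\le\frac{C\,x^s}{\sqrt{1+s\kappa}}.\tag{3}$$

*(ii) For each $t$, $\limsup_{s\to\infty}\vartheta_s/\alpha_s\le2$.*

*(iii) If $p\le1/(s+1)$, then $\vartheta_s=\alpha_s=p^s$. Otherwise $\alpha_s>p^s$.*

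For large $s$, each further factor $nd$ in the dimension thus costs, on average, a factor $p/t$ in probability. This rule persists up to sublinear numbers of encoded qubits.

**Theorem 2.** *Fix $t\in(1/2,1)$ and $d\ge2$. Let $n\to\infty$ with $\ln K/\ln n\to\infty$ and $(\ln K)/n\to0$. Then*
$$\ln\frac1{q(n,d,K)}=(1+o(1))\,\frac{\ln K}{\ln(n/\ln K)}\,\ln\frac{t}{1-t}.\tag{4}$$

Both theorems remain true when $q$ is replaced by the optimal entanglement fidelity. Read with $d=2$, they also hold for the optimal fidelity over $n$ amplitude damping channels of transmissivity $p$, or over $n$ bosonic pure-loss channels of transmissivity $p$ with unlimited input energy.

The closest earlier results lie at the two ends of this range. For fixed $K=d$, Castro-Landolt, Ahmed and Smith [8] show that the optimal fidelity tends to $p+t/K$. For exponentially large $K$, Kondra et al. [9] show that it decays exponentially, and strong converses are now known for all finite-dimensional channels [10]. The estimate in Ref. [9] covers every finite-dimensional antidegradable channel. It forces decay only once $\ln K$ is at least of order $\sqrt n$, and at small rate $R$ it gives an exponent of order $(R/\ln(1/R))^2$. For $t>1/2$, Theorem 2 shows that the true order is $R/\ln(1/R)$ and supplies the constant. Refined asymptotics in the regime of positive capacity appear in Ref. [11].

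&nbsp;

*Basic properties of $q(n,d,K)$.* An encoding channel $\mathcal A$ realizes $(q_S)$ if there are quantum operations $\mathcal R_S$ with $\mathcal R_S\circ\operatorname{tr}_{S^c}\circ\mathcal A=q_S\,\mathrm{id}$. A decoder that raises a flag whenever $\mathcal R_S$ fails then simulates a $K$-dimensional erasure channel exactly. Restricting to a subspace shows that $q(n,d,K)$ is nonincreasing in $K$.

The product $nd$ has an optical meaning. The pure-loss channel mixes a bosonic mode with the vacuum on a beam splitter of transmissivity $p$. On the states of one photon in $d$ modes, it acts as the $d$-dimensional erasure channel, with the vacuum as flag. A code on $n$ carriers is therefore a special code on $nd$ modes.

Let $F(L,K)$ be the supremum of the overlap $\langle\Phi|\sigma|\Phi\rangle$ with $|\Phi\rangle=K^{-1/2}\sum_a|a\rangle|a\rangle$. Here $\sigma$ is obtained from an arbitrary state of a $K$-dimensional reference and $L$ modes by applying loss to each mode and then an arbitrary decoding channel. We have
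$$q(n,d,K)\le F(nd,K),\tag{5}$$
and the optimal entanglement fidelity of erasure codes lies between the two sides.

Amplitude damping is pure loss restricted to at most one photon per mode. Hence the optimal fidelities for $n$ amplitude damping or pure-loss channels lie between $q(\lfloor n/2\rfloor,2,K)$ and $F(n,K)$. We prove all lower bounds for $q$ and all upper bounds for $F$, which gives the extensions stated above.

&nbsp;

*Codes that attain $\alpha_s$.* We concatenate two codes. The inner one is a variant of the W-state code [12]. It stores information in the wave function of a single excitation spread over $m$ carriers. Lemma 3 in Appendix A shows that if $m\to\infty$ and $M/(md)\to0$, it simulates exactly an $M$-dimensional erasure channel with survival probability $p'\ge p-o(1)$. By discarding some successes, we may assume that $p'\le p$.

The outer one is a random CSS code [13]. Let $M$ be prime and put $h=s+2r$. Choose uniformly a nested pair of subspaces $C_1\subset C_2\subseteq\mathbb F_M^h$ of dimensions $r$ and $r+s$. The uniform superpositions over the cosets in $C_2/C_1$ span a code of dimension $M^s$. It corrects the erasure of a set $E$ if neither $C_2$ nor $C_1^\perp$ contains a nonzero vector supported on $E$.

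Each of these two subspaces is uniformly distributed with codimension $r$, so it contains a given line with probability at most $M^{-r}$. If $|E|\le r$, fewer than $M^r/(M-1)$ lines are supported on $E$. Thus $E$ is correctable with probability at least $1-2/(M-1)$.

Split the carriers into $h$ blocks of size $m=\lfloor n/h\rfloor$ and protect one outer symbol in each. The blocks act as independent erasure channels. Averaging over the outer code, we find that some choice of it gives
$$q(n,d,M^s)\ge\Big(1-\frac2{M-1}\Big)a_{s,r}(p')\ge\Big(1-\frac2{M-1}\Big)\Big(\frac{p'}p\Big)^{h}a_{s,r}(p)\tag{6}$$
for $M\ge3$. The second inequality holds term by term in Eq. (1).

Now fix $s$ and $r$, and suppose that $K/(nd)^s\to0$. By monotonicity we may assume that $K\to\infty$. Take a prime $M\in[K^{1/s},2K^{1/s}]$. Then $M\to\infty$ and $M/(md)\to0$, so Eq. (6) gives $\liminf q\ge a_{s,r}(p)$. Since $r$ is arbitrary, this proves the lower bound in Eq. (2).

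&nbsp;

*A no-cloning constraint that counts modes.* As in Refs. [2, 4, 9], we compare two copies of the decoder. The additional step is to displace the decoder at random in phase space. This brings in the number of modes without bringing in the energy.

Consider a scheme on $L$ modes with fidelity $F>0$. By linearity it suffices to treat pure inputs. Let $|\Psi\rangle$ be the state of the reference, the received modes $B$ and the lost modes $E$ after the beam splitters.

For each beam splitter, use one-photon coordinates in which $(1,0)$ is received and $(0,1)$ is lost. The signal port is then $\mathbf a=(\sqrt p,\sqrt t)$, and the vacuum port is $\mathbf c=(\sqrt t,-\sqrt p)$. Let $N$ count the photons in all $L$ vacuum ports, so that $N|\Psi\rangle=0$.

Write a Stinespring isometry of the decoder as $\sum_{a=1}^K|a\rangle\otimes X_a$, where the $X_a$ act on $B$ and $\sum_aX_a^\dagger X_a=\mathbb 1$. Define the contraction
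$$W:=K^{-1/2}\sum_a\langle a|_{\rm ref}\otimes X_a,$$
extended by the identity on $E$. Then $F=\|W\Psi\|^2$. Put $|v\rangle:=W^\dagger W|\Psi\rangle/\sqrt F$ and
$$g(z):=\langle v|z^N|v\rangle=\sum_{\ell\ge0}w_\ell z^\ell .$$
Since $\|v\|\le1$ and $\langle\Psi|v\rangle=\sqrt F$, we have
$$w_\ell\ge0,\qquad\sum_\ell w_\ell\le1,\qquad g(0)\ge F.\tag{7}$$
We claim that
$$|g(z)|\le\frac1K\Big(\frac{1+x}{1-z}\Big)^L\qquad\text{for }-x\le z<1.\tag{8}$$
Because $W|\Psi\rangle/\sqrt F$ is a unit vector, it is enough to bound $\|Wz^NW^\dagger\|$.

We begin at $z=-x$. Let $T:E\to B'E'$ be the isometry that splits each lost mode, sending a fraction $x$ of it into a copy $B'$ of $B$. Then
$$T^\dagger\,\mathrm{SWAP}_{BB'}\,T=(-x)^N.\tag{9}$$
Indeed, both sides are second quantizations of one-photon maps. On one photon, $T$ sends $(1,0)$ to $(1,0,0)$ and $(0,1)$ to $(0,\sqrt x,\sqrt{1-x})$, and the swap exchanges the first two coordinates. The left side of Eq. (9) therefore acts as
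$$\begin{pmatrix}0&\sqrt x\\ \sqrt x&1-x\end{pmatrix}=\mathbf a\mathbf a^{\mathsf T}-x\,\mathbf c\mathbf c^{\mathsf T},$$
as does the right side.

The maps $T$ and $X_a$ act on different systems. Moving $X_a^\dagger$ through the swap gives
$$\|W(-x)^NW^\dagger\|\le\frac1K\Big\|\sum_aX_a\otimes X_a^\dagger\Big\|\le\frac1K.\tag{10}$$
For the last step, write the sum as the row $(\mathbb 1\otimes X_a^\dagger)_a$ times the column $(X_a\otimes\mathbb 1)_a$. Both have norm one.

Equation (10) holds for every decoder, so it still holds if a unitary on $B$ is inserted before decoding. Let that unitary be the displacement by $\beta/\sqrt t$, where $\beta\in\mathbb C^L$. Since $(1,0)=\sqrt p\,\mathbf a+\sqrt t\,\mathbf c$, it is the product of the displacement $D(\beta)$ of the vacuum ports and a displacement of the signal ports. The latter commutes with $N$. Consequently,
$$\|W\,D(\beta)(-x)^ND(\beta)^\dagger\,W^\dagger\|\le1/K\qquad\text{for all }\beta.\tag{11}$$

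Finally, let the coordinates of $\beta$ be independent circular complex Gaussians with $\mathbb E|\beta_i|^2=(1-z)^{-1}-(1+x)^{-1}\ge0$. The standard relation between operator orderings [14] reads
$$z^N=\Big(\frac{1+x}{1-z}\Big)^L\,\mathbb E\big[D(\beta)(-x)^ND(\beta)^\dagger\big].\tag{12}$$
To check it, note that $\langle\gamma|z^N|\gamma\rangle=e^{-(1-z)|\gamma|^2}$ for a coherent state $|\gamma\rangle$, and that
$$\mathbb E\,e^{-(1+x)|\gamma-\beta|^2}=\Big(\frac{1-z}{1+x}\Big)^Le^{-(1-z)|\gamma|^2}.$$
A bounded operator is determined by its coherent-state expectations, so Eq. (12) holds. Together with Eq. (11), it proves Eq. (8).

Two points of Eq. (8) give known bounds. At $z=-x$, the inequality $g(-x)\ge w_0-x(1-w_0)$ yields $F\le p+t/K$, as in Ref. [8]. At $z=0$ we get $F\le t^{-L}/K$, the repeaterless bound [15]. Our results come from the points within $O(s/L)$ of $-x$.

&nbsp;

*Constraints at polynomial dimension.* Suppose that $s-1<xL$, and put $z_j:=-x+j/L$ for $0\le j<s$. These points are negative, so $(1+x)/(1-z_j)\le1+j/L$. Equation (8) gives
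$$|g(z_j)|\le e^j/K.$$
The $j$th finite difference of $g$ along $z_0,\dots,z_j$ is thus at most $(1+e)^j/K$ in modulus. By the mean value theorem for finite differences, there is a point $\xi_j\in[z_0,z_j]$ with $|g^{(j)}(\xi_j)|\le(4L)^j/K$.

Let $L\to\infty$ with $K/L^{s-1}\to\infty$, and take a sequence of schemes whose fidelities tend to $\limsup F(L,K)$. Pass to a subsequence along which every coefficient $w_\ell$ converges. The functions $g$ then converge, with all their derivatives, uniformly on compact subsets of the open unit disc. The derivatives of the limit of orders $0,\dots,s-1$ vanish at $-x$. By Eq. (7), $\limsup F(L,K)$ is at most
$$\vartheta_s:=\sup\Big\{g(0):\ g(z)=\sum_{\ell\ge0}w_\ell z^\ell,\ \ w_\ell\ge0,\ \ \sum_\ell w_\ell\le1,\ \ g^{(j)}(-x)=0\ \text{ for }0\le j<s\Big\}.\tag{13}$$
Taking $L=nd$ completes the proof of Eq. (2), and shows that $\alpha_s\le\vartheta_s$.

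The factor $x^s$ in Eq. (3) is easy to see. Let $b(z):=(x-z)/(1-xz)$, which has modulus one on the unit circle. If $g$ is feasible in Eq. (13), then $g(-z)/b(z)^s$ is analytic in the disc, continuous on its closure, and bounded by one on the circle. Evaluating it at zero gives
$$\vartheta_s\le x^s.\tag{14}$$
The Supplemental Material finds the square-root correction and so proves parts (i) and (ii) of Theorem 1.

&nbsp;

*$\vartheta_s=\alpha_s$ for $p\le1/(s+1)$.* The following calculation is in substance the one behind the intersection theorems of Wilson and Friedgut [16].

A feasible $g$ satisfies $\sum_\ell w_\ell(-x)^\ell P(\ell)=0$ for every polynomial $P$ of degree less than $s$. Take
$$P(\ell)=\sum_{j=0}^{s-1}\binom{\ell-1}{j}(-p)^{-j},\qquad\text{so that}\quad P(0)=x(p^{-s}-1).$$
For $k\ge0$ put $u_k:=(-x)^kP(k+1)$. Then $u_0=1$, and Pascal's rule gives $u_{k+1}=u_k-t^{-s}\binom{k}{s-1}(-x)^{k+1-s}$. Hence
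$$u_k=1-t^{-s}\sum_{i=0}^{k-s}\binom{s-1+i}{i}(-x)^i .$$
Successive terms in the sum have ratio $x(s+i)/(i+1)\le sx$ in modulus. If $p\le1/(s+1)$, then $sx\le1$, so the alternating sum is nonnegative and $u_k\le1$. Therefore
$$(p^{-s}-1)\,w_0=\sum_{k\ge0}w_{k+1}u_k\le1-w_0 .$$
This gives $\vartheta_s\le p^s=a_{s,0}(p)\le\alpha_s$.

If instead $p>1/(s+1)$, then $a_{s,1}(p)-p^s=p^s\,t\,((s+1)p-1)>0$. This proves part (iii).

&nbsp;

*Proof of Theorem 2.* We need a version of Eq. (14) at finite $L$. Assume that $s-1<xL$, let $g$ come from a scheme, and set
$$\Pi(z):=\prod_{j=0}^{s-1}\frac{z-z_j}{1-z_jz}.$$
The residue theorem gives
$$\frac1{2\pi i}\oint_{|z|=1}\frac{g(z)}{z\,\Pi(z)}\,dz=\frac{g(0)}{\Pi(0)}+\sum_j\frac{g(z_j)}{z_j\,\Pi'(z_j)},$$
and the left side has modulus at most one. Since every $z_j$ lies in $[-x,0)$,
$$|\Pi(0)|\le x^s,\qquad|\Pi(0)/z_j|\le1,\qquad|\Pi'(z_j)|\ge L^{1-s}\,j!\,(s-1-j)!\,.$$
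Multiply by $\Pi(0)$ and use $|g(z_j)|\le e^j/K$. The binomial theorem yields
$$F(L,K)\le x^s+\frac{(4L)^{s-1}}{(s-1)!\,K}.\tag{15}$$

Under the hypotheses of Theorem 2, put $\lambda:=\ln(n/\ln K)$ and $s_0:=(\ln K)/\lambda$. Both tend to infinity, and $n/s_0=\lambda e^\lambda$.

For the upper bound, fix $\varepsilon\in(0,1)$ and take $L=nd$ and $s=\lfloor(1-\varepsilon)s_0\rfloor$. Then $s=o(L)$, and
$$\frac{(4L)^{s-1}}{(s-1)!}\le\Big(\frac{4eL}{s-1}\Big)^{s-1}=K^{1-\varepsilon+o(1)}.$$
Since $x^s=K^{-o(1)}$, the first term of Eq. (15) dominates. Letting $\varepsilon\to0$ gives $F(nd,K)\le x^{(1-o(1))s_0}$.

For the lower bound, take $s=\lceil s_0\rceil$, $r=\lfloor(s+1)p/(t-p)\rfloor$ and a prime $M\in[e^\lambda,2e^\lambda]$. Then $M^s\ge K$ and $h=O(s)$. The block size $m$ has order $\lambda e^\lambda$, so $M/m\to0$. It follows that $p'\to p$ and $(p'/p)^h=e^{-o(s)}$. Proposition 4 in the Supplemental Material gives $a_{s,r}(p)\ge x^se^{-o(s)}$. Equation (6) now yields $q(n,d,K)\ge x^{(1+o(1))s_0}$, which completes the proof.

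&nbsp;

*Concluding remarks.* The theorems quantify the cost of erasure simulation. Fix $t$, $d$ and $f\in(0,p)$. Let $K_n(f)$ be the largest dimension of an erasure channel with survival probability above $f$ that $n$ carriers can simulate exactly.

The upper bound in Eq. (2) used only $K/(nd)^{s-1}\to\infty$, and the lower bound used only $K/(nd)^s\to0$. Applying them along subsequences shows that $K_n(f)/n^s$ stays between two positive constants for large $n$ whenever
$$\vartheta_{s+1}<f<\alpha_s .$$
For $p\le1/(s+2)$ this window is $p^{s+1}<f<p^s$. For any $t>2/3$ it is nonempty for all large $s$, by Propositions 4 and 5. For every $t\in(1/2,1)$, Eq. (3) shows that the lower and upper limits of $\ln K_n(f)/\ln n$ both equal
$$\frac{\ln(1/f)-\tfrac12\ln\ln(1/f)}{\ln(t/p)}+O_t(1)\qquad\text{as }f\to0 .$$

At a positive rate $R$, consider the lower and upper limits of $-n^{-1}\ln q(n,d,\lceil e^{Rn}\rceil)$. Both are $(1+o(1))\ln(t/p)\,R/\ln(1/R)$ as $R\to0$, and the same holds for the fidelity. Otherwise, a sequence of rates tending to zero, with sufficiently large lengths, would contradict Theorem 2.

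For $p>1/(s+1)$ we have not closed the constant-factor gap in Eq. (2), nor shown that the limit exists. Is the limit always $\alpha_s$? If so, the complete intersection theorem holds for quantum codes with its classical constant.

&nbsp;

## Appendix A: Single-excitation lemma

**Lemma 3.** *Fix $t$. If $m\to\infty$ and $M/(md)\to0$, with $d\ge2$ allowed to vary, then $q(m,d,M)\ge p-o(1)$.*

*Proof.* Put $k=\lceil M/(d-1)\rceil$, so that $k/m\to0$. It suffices to encode $\mathbb C^k\otimes\mathbb C^{d-1}$. Given an $m\times k$ isometry $U$, use
$$|a\rangle|y\rangle\mapsto\sum_{i=1}^mU_{ia}\,|0\cdots0\,y\,0\cdots0\rangle,\qquad y\in\{1,\dots,d-1\},$$
where $y$ sits in carrier $i$.

The decoder projects onto the states with exactly one excited carrier in $S$. On success, the erased carriers are all in the state $|0\rangle$, and the input has been acted on by $U_S\otimes\mathbb 1$. Here $U_S$ consists of the rows of $U$ indexed by $S$. Let $\lambda_S$ be the least eigenvalue of $U_S^\dagger U_S$. If $\lambda_S>0$, the contraction $\sqrt{\lambda_S}\,(U_S^\dagger U_S)^{-1}U_S^\dagger$ restores the input. The code thus realizes $q_S=\lambda_S$.

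Take $U=G(G^{\mathsf T}G)^{-1/2}$, where $G$ has independent standard real Gaussian entries. For $|S|\ge k$, we have $\sqrt{\lambda_S}\ge\sigma_{\min}(G_S)/\sigma_{\max}(G)$ in terms of singular values. For a $j\times k$ Gaussian matrix with $j\ge k$ and any $u>0$, each of the events
$$\sigma_{\min}<\sqrt j-\sqrt k-u,\qquad\sigma_{\max}>\sqrt j+\sqrt k+u$$
has probability at most $e^{-u^2/2}$ [17].

Set $u=m^{1/4}$ and recall that $|S|/m\to p$ in probability. Then $\lambda_S\ge p-o(1)$ with probability $1-o(1)$ over $G$ and $S$. Hence some $G$ has $\mathbb E_S\lambda_S\ge p-o(1)$. ∎

## Supplemental Material: Comparison of $\alpha_s$ and $\vartheta_s$

We bound $\alpha_s$ from below and $\vartheta_s$ from above. Together, the two propositions give parts (i) and (ii) of Theorem 1. The letter $C$ denotes absolute constants, and $o(1)$ refers to $s\to\infty$ at fixed $t$.

**Proposition 4.** *For $r=\lfloor(s+1)p/(t-p)\rfloor$,*
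$$a_{s,r}(p)\ge\frac3{64}\,\frac{x^s}{2+\sqrt{2s\kappa}}\qquad\text{and}\qquad a_{s,r}(p)\ge(1-o(1))\,\frac{x^s}{\sqrt{2\pi s\kappa}} .$$

*Proof.* Let $h=s+2r$, let $Y$ be binomial with parameters $h$ and $p$, and put $\sigma^2=hpt$. Since $t^ip^{h-i}=x^{h-2i}p^it^{h-i}$,
$$a_{s,r}(p)=x^s\sum_{j=0}^rx^{2j}\Pr(Y=r-j).\tag{S1}$$

The number $(h+1)p-r=(s+1)p-r(t-p)$ lies in $[0,1)$. Thus $r=\lfloor(h+1)p\rfloor$ is a mode of $Y$, and $\sigma^2<r+1$. Moreover, $h+1\le(s+1)/(t-p)$ and $pt/(t-p)=x/(1-x^2)$. Therefore
$$\sigma^2(1-x^2)^2\le(s+1)\kappa.\tag{S2}$$

For $i=r-j\ge0$,
$$\frac{\Pr(Y=i-1)}{\Pr(Y=i)}=1-\frac{(h+1)p-i}{(h+1-i)p}\ge1-\frac{j+1}{\sigma^2}.$$
Multiplying these ratios shows that $\Pr(Y=r-j)\ge\frac12\Pr(Y=r)$ whenever $j(j+1)\le\sigma^2$. This covers $0\le j<k$, where $k:=\max\{1,\lfloor\sigma\rfloor\}$.

Since $\sigma\le2k$, Chebyshev's inequality puts probability at least $3/4$ on a set of at most $8k$ integers. Hence $\Pr(Y=r)\ge3/(32k)$. We also have $\sum_{j<k}x^{2j}\ge k/(1+k(1-x^2))$. Inserting these estimates into Eq. (S1) gives
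$$a_{s,r}(p)\ge\frac3{64}\,\frac{x^s}{1+k(1-x^2)} .$$
The first claim follows from $k\le1+\sigma$ and Eq. (S2).

For the second claim, the de Moivre–Laplace theorem gives $\sigma\sqrt{2\pi}\,\Pr(Y=r-j)\to1$ for each fixed $j$. By Fatou's lemma, the sum in Eq. (S1) is at least $(1-o(1))/(\sqrt{2\pi}\,\sigma(1-x^2))$. Now apply Eq. (S2). ∎

Equation (14) used only that $g$ is bounded on the circle. To exploit the summability of its coefficients, we pair it with a function whose Fourier coefficients are uniformly small. The device of multiplying a Blaschke power by $1-z^2$ for this purpose is due to Szehr and Zarouf [18]. We need an estimate that is uniform in $x$, and we also need the leading constant.

We use van der Corput's inequalities [19]. Let $\psi$ and $\omega$ be smooth on a compact interval $I$, with $\psi$ real, and put $V=\max_I|\omega|+\int_I|\omega'|$. Then
$$\Big|\int_I\omega\,e^{i\psi}\Big|\le\begin{cases}8V\Lambda^{-1/2}&\text{if }|\psi''|\ge\Lambda\text{ on }I,\\[2pt] 3V\Lambda^{-1}&\text{if }\psi'\text{ is monotone and }|\psi'|\ge\Lambda\text{ on }I.\end{cases}\tag{S3}$$

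**Proposition 5.** *We have*
$$\vartheta_s\le\frac{Cx^s}{\sqrt{1+s\kappa}}\qquad\text{and}\qquad\vartheta_s\le(2+o(1))\,\frac{x^s}{\sqrt{2\pi s\kappa}} .$$

*Proof.* For $0\le\rho<1$, set
$$\omega(z):=\frac{1-z^2}{(1-xz)^2\sqrt{1-\rho z^2}} .$$
This function is analytic near the closed unit disc, and $\omega(0)=1$. Write $b(e^{i\theta})=e^{i\phi(\theta)}$ and $\psi_\ell(\theta)=\ell\theta-s\phi(\theta)$.

Let $g$ be feasible in Eq. (13). The mean of $g(-z)\,\omega(z)\,b(z)^{-s}$ over the unit circle is $g(0)x^{-s}$. Expand $g$ and use $\sum_\ell w_\ell\le1$. The two half circles contribute complex conjugates, so
$$\vartheta_s\le\frac{x^s}{\pi}\,\sup_{\ell\ge0}|J_\ell|,\qquad J_\ell:=\int_0^\pi\omega(e^{i\theta})\,e^{i\psi_\ell(\theta)}\,d\theta.\tag{S4}$$

Put $\Delta(\theta):=|1-xe^{i\theta}|^2=(1-x)^2+4x\sin^2(\theta/2)$. Then $\phi'=(1-x^2)/\Delta$, and hence
$$\psi_\ell''=s|\phi''|=\frac{2s\kappa\sin\theta}{\Delta^2}\qquad\text{on }(0,\pi).$$
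For $z=e^{i\theta}$ we have $|1-z^2|=2\sin\theta$, $|1-xz|\ge x\sin\theta$, and $|1-\rho z^2|^2=(1-\rho)^2+4\rho\sin^2\theta$. These give
$$|\omega|\le\frac{2\sin\theta}{\Delta\sqrt{1-\rho}},\qquad\Big|\frac{d\omega}{d\theta}\Big|\le\frac{4|\omega|}{\sin\theta},\qquad\rho^{1/4}|\omega|\le\sqrt{\frac{|\phi''|}{\kappa}}.\tag{S5}$$

Cover $(0,\pi)$ by the intervals $[2^{-j-1}\pi,2^{-j}\pi]$, $j\ge1$, and their reflections about $\pi/2$. On an interval with index $j$, both its length and $\sin\theta$ are within absolute factors of $2^{-j}$, and $\Delta$ varies by a factor of at most four. By Eq. (S5) and the first case of Eq. (S3), this interval contributes to $|J_\ell|$ at most
$$\frac{C\,2^{-j/2}}{\sqrt{(1-\rho)\,s\kappa}}.\tag{S6}$$
Take $\rho=0$ and sum over $j$. This gives $\vartheta_s\le Cx^s/\sqrt{s\kappa}$. Combined with Eq. (14), it proves the first claim.

For the second claim, fix $t$, a number $\rho\in(0,1)$ and a small $\eta>0$. Let $\chi$ be a smooth function that equals one on $[2\eta,\pi-2\eta]$, vanishes outside $[\eta,\pi-\eta]$, and is monotone on each of the two intervals between. The factor $1-\chi$ has variation at most two, so Eq. (S6) applies to $(1-\chi)\omega$ as well. That part of $J_\ell$ is therefore at most $C\sqrt{\eta/((1-\rho)s\kappa)}$ in modulus.

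It remains to integrate $\chi\omega e^{i\psi_\ell}$ over $I=[\eta/2,\pi-\eta/2]$. From here on, implied constants may depend on $t$, $\rho$ and $\chi$, but not on $s$ or $\ell$. Let $\theta_0$ minimize $|\psi_\ell'|$ on $I$. There is a constant $c'>0$ with $\psi_\ell''\ge c's$ on $I$, so $|\psi_\ell'(\theta)|\ge c's|\theta-\theta_0|$. Fix $H\ge1$. By the second case of Eq. (S3), the region $|\theta-\theta_0|>H/\sqrt s$ contributes $O(1/(H\sqrt s))$.

If $\psi_\ell'(\theta_0)\ne0$, then $\theta_0$ is an endpoint of $I$, and for large $s$ the cutoff $\chi$ vanishes on the remaining window. Otherwise, substitute $\theta=\theta_0+y/\sqrt s$ and apply Taylor's theorem. Uniformly in $\ell$, the window contributes at most
$$\frac1{\sqrt s}\left(|\omega(e^{i\theta_0})|\,\Big|\int_{-H}^He^{i|\phi''(\theta_0)|y^2/2}\,dy\Big|+o(1)\right).$$
The Fresnel integral has modulus $\sqrt{2\pi/|\phi''(\theta_0)|}+O(1/H)$. The last bound in Eq. (S5) then yields
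$$\limsup_{s\to\infty}\sqrt s\,\sup_\ell|J_\ell|\le\rho^{-1/4}\sqrt{\frac{2\pi}{\kappa}}+O(1/H)+C\sqrt{\frac{\eta}{(1-\rho)\kappa}} .$$
Let $H\to\infty$, then $\eta\to0$, and then $\rho\to1$. Equation (S4) gives the second claim. ∎
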